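\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\Vert\,#2)}

\title{A Short Proof that Wavelet Score-Based Sampling\\ Is Resolution-Independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wavelet Score-based Generative Model (WSGM) builds a signal from coarse to fine scales, with one discretized reverse diffusion per scale. Guth, Coste, De Bortoli and Mallat proved that for Gaussian fields with a power-law spectrum, the number of time steps giving a Kullback--Leibler error $\varepsilon$ per pixel is $O(\varepsilon^{-2})$ at every resolution. Their proof combines Meyer's wavelet characterization of Sobolev spaces with an Euler--Maclaurin expansion of the sampler. We give a short, self-contained proof which needs neither. Two Fourier inequalities at a single scale replace the first ingredient, and a telescoping product replaces the second. The same argument lowers the number of steps to $O(\varepsilon^{-1/2}\log(2/\varepsilon))$, controls the remainder uniformly in the resolution, and requires no smoothness of the wavelet.
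\end{abstract}

\section{Introduction}

A Score-based Generative Model (SGM) turns white noise into a data sample by reversing a diffusion \citep{ho2020,song2021}. Each time step calls for one evaluation of the score, so the number of steps governs the cost of sampling. With uniform steps, a large range of covariance eigenvalues is an obstacle. For images and critical physical fields, this range grows with the resolution.

\citet{guth2022} remove the obstacle by sampling normalized wavelet coefficients one scale at a time, each scale being conditioned on the coarser ones. Their main theorem (Theorem~3 of their paper) concerns stationary Gaussian fields with a power-law spectrum. It states that a number of steps independent of the resolution achieves a prescribed error per pixel. The proof has two substantial parts. The first shows that the joint covariance of all normalized wavelet coefficients is well conditioned, by transferring a norm equivalence of \citet{meyer1992} from $\R^n$ to the torus and then to the grid. The second expands the law of the sampler in the step size, through twelve auxiliary statements on Riemann sums and closed-form integrals.

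Both parts establish more than the theorem needs. The algorithm never samples two scales together, so covariance bounds at one scale are enough. The Kullback--Leibler (KL) divergence is locally quadratic in the errors on the mean and variance, so the discretization errors need only be bounded, and their coefficients need not be computed.

Section~\ref{sec:sgm} states a discretization bound for one Gaussian distribution. Section~\ref{sec:wsgm} describes the wavelet cascade, reviews earlier work and states the main theorem. The contributions are:
\begin{itemize}
\item An elementary proof of the main theorem of \citet{guth2022}. Beyond the definition of an orthonormal wavelet, it uses only basic Fourier analysis, Gaussian conditioning and the chain rule for the KL divergence.
\item A stronger statement, obtained from the same proof. The whole error is bounded uniformly in the resolution, fewer steps are needed, and the hypotheses on the wavelet are weaker.
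\end{itemize}

\section{Discretization of Score-Based Sampling}
\label{sec:sgm}

\subsection{Score-Based Sampling}

\paragraph{Noising process}
Let $p$ be a distribution on $\R^d$. We write $p_t$ for the density at time $t$ of the Ornstein--Uhlenbeck process $\rmd x_t=-x_t\,\rmd t+\sqrt2\,\rmd w_t$ started from $p$. If $p=\Nor(\mu,\Sigma)$, then
\begin{equation}\label{eq:pt}
p_t=\Nor\big(\rme^{-t}\mu,\ \Id+\rme^{-2t}(\Sigma-\Id)\big).
\end{equation}

\paragraph{Discretized reverse process}
Fix a step size $\delta>0$ and a number of steps $N$, and set $T=N\delta$. The sampler draws $y_N\sim\Nor(0,\Id)$ and computes, for $k=N,\dots,1$,
\begin{equation}\label{eq:euler}
y_{k-1}=y_k+\delta\{y_k+2\nabla\log p_{k\delta}(y_k)\}+\sqrt{2\delta}\,z_k,
\end{equation}
with independent standard Gaussian vectors $z_k$. The law of $y_0$ is denoted by $\tilde p_0$. As in the theorems of \citet{guth2022}, scores are exact and steps are uniform. Throughout, we write
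\[
h=\delta+\rme^{-4T}.
\]

\subsection{Discretization Error and Conditioning}

\paragraph{Gaussian targets}
Conditional distributions of wavelet coefficients are not centered, so we allow an arbitrary mean. Inequalities between matrices are understood in the sense of quadratic forms.

\begin{theorem}\label{thm:gauss}
Let $p=\Nor(\mu,\Sigma)$ on $\R^d$, with $K^{-1}\Id\le\Sigma\le K\Id$. If $h\le 1/(16K^2)$, then
\begin{align}
\KL{p}{\tilde p_0}&\le 128K^4\,(d+\|\mu\|^2)\,(\delta^2+\rme^{-4T}),\label{eq:gaussbound}\\
\big|\KL{p}{\tilde p_0}-\tfrac12\rme^{-4T}\mu^\top\Sigma\mu\big|&\le C_K\,(d+\|\mu\|^2)\,h^{3/2},\label{eq:gaussexp}
\end{align}
where $C_K$ depends only on $K$.
\end{theorem}

The proof is in Appendix~\ref{app:gauss}. Along an eigenvector of $\Sigma$, each step adds an error $O(\delta^2)$ to the mean and to the variance. The following steps damp this error by a product of factors, whose upper bounds telescope. The case $\mu=0$ also yields Theorem~1 of \citet{guth2022}, as we check at the end of that appendix.

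\paragraph{Multiscale fields}
Let $x$ be a real stationary Gaussian field on the periodic grid $(\Z/L\Z)^n$, so that $d=L^n$. Its covariance is diagonal in the Fourier basis. We assume that its eigenvalue at the frequency $\omega\in(2\pi/L)\Z^n\cap(-\pi,\pi]^n$ is
\begin{equation}\label{eq:spectrum}
P(\omega)=c\,(\xi^\eta+|\omega|^\eta)^{-1},\qquad c,\xi,\eta>0,
\end{equation}
and we extend $P$ by $2\pi$-periodicity. When $\xi$ is of order $1/L$, the condition number is of order $L^\eta$. Applying Theorem~\ref{thm:gauss} directly to $x$ then gives a number of steps which grows with $L$.

\section{Wavelet Score-Based Sampling}
\label{sec:wsgm}

\subsection{Normalized Wavelet Coefficients and Cascaded Sampling}

\paragraph{Orthonormal wavelets}
We use the standard setting of compactly supported orthonormal wavelets \citep{daubechies1992,mallat1999}. A low-pass filter $G$ and high-pass filters $\bar G_k$, $1\le k<2^n$, all real and finitely supported, act on periodic signals of even width by
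\[
Gx(u)=\sum_{v\in\Z^n}G(v)\,x(2u-v),\qquad \bar G_kx(u)=\sum_{v\in\Z^n}\bar G_k(v)\,x(2u-v).
\]
With $\bar G=(\bar G_k)_k$, the map $x\mapsto(Gx,\bar Gx)$ is an orthogonal change of basis. Set $g_0(\omega)=2^{-n/2}\sum_vG(v)\rme^{-i\omega\cdot v}$, and define $g_k$ from $\bar G_k$ in the same way.

The scaling function $\phi$ and the wavelets $\psi^k$ are compactly supported functions in $L^2(\R^n)$. The function $\phi$ has integral $1$ and orthonormal integer translates, and the two-scale relations give
\begin{equation}\label{eq:twoscale}
|\hat\phi(2\omega)|=|g_0(\omega)|\,|\hat\phi(\omega)|,\qquad
|\hat\psi^k(2\omega)|=|g_k(\omega)|\,|\hat\phi(\omega)|.
\end{equation}
Having $q$ vanishing moments means that $\hat\psi^k(\omega)=O(|\omega|^q)$ near $0$ for each $k$.

\paragraph{Sampling across scales}
Let $J\ge1$ be such that $2^J$ divides $L$. Starting from $x_0=x$, define for $1\le j\le J$
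\[
x_j=\gamma_j^{-1}Gx_{j-1},\qquad \bar x_j=\gamma_j^{-1}\bar Gx_{j-1}.
\]
The vector $\bar x_j$ has dimension $d_j=(2^n-1)(2^{-j}L)^n$, and $\gamma_j>0$ is chosen so that $\E\|\bar x_j\|^2=d_j$.

The WSGM first runs \eqref{eq:euler} with the law of $x_J$ as its target. Then, for $j=J,\dots,1$, it runs \eqref{eq:euler} with fresh noise and with target $\bar p_j(\cdot\,|\,x_j)$, the conditional law of $\bar x_j$ at the value of $x_j$ already generated. It reconstructs $x_{j-1}=\gamma_j(G^\top x_j+\bar G^\top\bar x_j)$ and moves to the next scale. All runs share the same $\delta$ and $T$. For the WSGM, $\tilde p_0$ denotes the law of the final signal.

When $x$ is Gaussian, $\bar p_j(\cdot\,|\,x_j)=\Nor(\mu_j,\Gamma_j)$, where $\mu_j=\E[\bar x_j\,|\,x_j]$ and $\Gamma_j$ is deterministic.

\paragraph{Related work}
We keep two reductions from \citet{guth2022}: the chain rule across scales, and the diagonalization of the sampler into scalar recursions.

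The closest result to our covariance lemma is Theorem~IV.1 of \citet{marchand2022}; see also \citet{lempereur2024}. It bounds the covariance of $\bar x_j$ at each scale, for a pure power law and $q\ge\eta/2$ vanishing moments. The plan of taking the lower bound from the coarse field and the upper bound from vanishing moments appears there. We carry it out without estimating any sum over aliased frequencies, uniformly in $\xi$, and apply it to the conditional covariance $\Gamma_j$. Two classical devices serve this purpose: the compactness argument behind the criterion of \citet{cohen1990}, and the exchange of filtering and subsampling known as the noble identity \citep{vaidyanathan1993}. For block averages of the free field, uniform control of fluctuation covariances goes back to the rigorous renormalization group \citep{gawedzki1980}.

Diffusion samplers with Gaussian targets are analyzed in Wasserstein distance by \citet{pierret2025}, \citet{hurault2025,hurault2026} and \citet{perbost2026}. The last work uses telescoping cancellations, for centered targets and Brownian noising. Our inequality \eqref{eq:product} plays this role for the scheme \eqref{eq:euler}. The order $\delta^2$ of the KL error of the Euler--Maruyama scheme is also known, under regularity assumptions \citep{wu2026}. General KL bounds \citep{benton2024,conforti2025} cover many more targets, by stochastic calculus. They bound the initialization error by $\KL{p_T}{\Nor(0,\Id)}$, which is of order $\rme^{-2T}$ for a nonzero mean, whereas the theorem below requires $\rme^{-4T}$.

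\subsection{Accuracy for Gaussian Multiscale Fields}

The following theorem shows that one time schedule serves all scales and all resolutions.

\begin{theorem}\label{thm:main}
Let $p$ be the law of a centered stationary Gaussian field with power spectrum \eqref{eq:spectrum}. Assume that the wavelet has compact support and $q\ge\eta/2$ vanishing moments, and let $0<\xi_0\le2^J\xi$. There are constants $C,C'$, depending only on $n$, $\eta$, $\xi_0$ and the wavelet, such that for $h\le1/C$ the WSGM satisfies
\begin{equation}\label{eq:mainbound}
\KL{p}{\tilde p_0}\le C\,d\,(\delta^2+\rme^{-4T}).
\end{equation}
Moreover, $\KL{p}{\tilde p_0}=E_T+E_\delta+E_{T,\delta}$, where
\begin{equation}\label{eq:mainexp}
E_T=\tfrac12\rme^{-4T}\sum_{j=1}^J\E[\mu_j^\top\Gamma_j\mu_j]\le C\,d\,\rme^{-4T},\qquad E_\delta=0,\qquad |E_{T,\delta}|\le C\,d\,h^{3/2}.
\end{equation}
For each $\varepsilon\in(0,1]$, there are $T$ and $\delta$, depending only on $\varepsilon$ and $C$, such that
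\begin{equation}\label{eq:steps}
\frac{\KL{p}{\tilde p_0}}{d}\le\varepsilon,\qquad \frac{E_T+E_\delta}{d}\le\varepsilon,\qquad
\frac T\delta\le C'\varepsilon^{-1/2}\log(2/\varepsilon)\le C'\varepsilon^{-2}.
\end{equation}
\end{theorem}

The parameter $\xi_0$ is not a restriction. The choice $\xi_0=\xi$ is always allowed, and gives constants independent of $L$ and $J$. The statement also gives uniform constants when $\xi$ is of order $1/L$ and $2^J$ is of order $L$.

Theorem~\ref{thm:main} contains Theorem~3 of \citet{guth2022}. That result assumes a compactly supported wavelet of class $C^q$ with $q\ge\eta$ vanishing moments. It asserts a decomposition with $E_{T,\delta}=o(\delta+\rme^{-4T})$, and that $(E_T+E_\delta)/d\le\varepsilon$ is achieved with $O(\varepsilon^{-2})$ steps.\footnote{The printed statement quantifies over all $\delta$ and $T$. Since $T/\delta$ is then unbounded, it must be read as the existence of suitable $\delta$ and $T$, as in Theorem~1 of the same paper. Its constant may depend on $\varepsilon$, so the case $\varepsilon>1$ follows from $\varepsilon=1$.} Its proof bounds the leading terms $E_T$ and $E_\delta$ by multiples of $d\,\rme^{-4T}$ and $d\,\delta$. Equation \eqref{eq:mainexp} identifies the first one and shows that the term linear in $\delta$ vanishes.

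To prove Theorem~\ref{thm:main}, we show that the covariance of $x_{j-1}$ is bounded below, and that of $\bar Gx_{j-1}$ above, by fixed multiples of the same number. The lower bound survives conditioning on $x_j$, and the normalization removes this number. Theorem~\ref{thm:gauss} then applies at every scale with the same $K$. The details are in Appendix~\ref{app:main}, which also treats a nonzero mean and a separate normalization of each channel.

\section{Discussion}

The resolution independence of the WSGM on Gaussian fields follows from bounds at a single scale and from the stability of a scalar recursion. It does not depend on the wavelet basis preconditioning the full covariance. For instance, Theorem~\ref{thm:main} covers Haar wavelets for all $\eta\le2$, although for $\eta=2$ the joint covariance of normalized Haar coefficients can be arbitrarily ill conditioned (Appendix~\ref{app:main}). \citet{guth2022} use Haar wavelets in their image experiments, but their theorem excludes them.

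Like the original theorem, ours is limited to Gaussian fields and exact scores. We do not revisit the total variation bound for non-Gaussian targets in Theorem~2 of \citet{guth2022}, which plays no part in their wavelet result. Finding non-Gaussian fields for which estimates at one scale still suffice is a natural next question.

\appendix

\section{Organization of the Appendices}

Appendix~\ref{app:wavelet} proves the covariance bounds and Appendix~\ref{app:gauss} proves Theorem~\ref{thm:gauss}. They are independent of each other. Appendix~\ref{app:main} combines them to prove Theorem~\ref{thm:main}.

\section{Wavelet Covariances at One Scale}
\label{app:wavelet}

Let $\rho_j=c\,(\xi^\eta+2^{-j\eta})^{-1}$ be the value of the power law \eqref{eq:spectrum} at $|\omega|=2^{-j}$. We write $G^j$ for $j$ successive applications of $G$.

\begin{lemma}\label{lem:cov}
Under the assumptions of Theorem~\ref{thm:main}, there are $a,b>0$, depending only on $n$, $\eta$ and the wavelet, such that
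\[
\Cov(G^jx)\ge a\rho_j\Id\quad(0\le j\le J),\qquad
\Cov(\bar GG^jx)\le b\rho_j\Id\quad(0\le j<J).
\]
\end{lemma}

\begin{proof}
Let $\tau_vx(u)=x(u-v)$. The definition of $G$ gives $\tau_vG^j=G^j\tau_{2^jv}$.

\emph{Upper bound.} We move the high-pass filter to the finest grid. With $Sy(u)=y(2u)$,
\[
\bar G_kG^jx=SG^jf_k,\qquad\text{where}\quad f_k=\sum_v\bar G_k(v)\,\tau_{2^jv}x .
\]
The function $g_k$ is bounded, and it is $O(|\omega|^q)$ near $0$ by \eqref{eq:twoscale} and $\hat\phi(0)=1$. Since $2q\ge\eta$, there is $b_0$ such that $|g_k(\omega)|^2\le b_0\min(1,|\omega|^\eta)$ on $\R^n$ for all $k\ge1$. The power spectrum of the stationary field $f_k$ at $\omega\in(-\pi,\pi]^n$ is therefore
\[
2^n|g_k(2^j\omega)|^2P(\omega)\le2^nb_0\,\frac{c\,\min(1,|2^j\omega|^\eta)}{\xi^\eta+|\omega|^\eta}\le2^nb_0\,\rho_j ,
\]
because the fraction increases with $|\omega|$ up to $|\omega|=2^{-j}$ and decreases afterwards. As $\|SG^j\|\le1$, each channel has covariance at most $2^nb_0\rho_j\Id$. There are fewer than $2^n$ channels, so the Cauchy--Schwarz inequality gives the claim with $b=4^nb_0$.

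\emph{Lower bound.} We show that each Fourier mode of $G^jx$ receives enough energy from one low frequency of $x$. For $\theta\in\R^n$, consider the periodic function $v\mapsto\sum_{u\in\Z^n}\phi(v+u)\rme^{-i\theta\cdot(v+u)}$, where the sum is locally finite. It has norm $1$ in $L^2([0,1]^n)$, because the translates of $\phi$ are orthonormal. Its Fourier coefficients are the $\hat\phi(\theta+2\pi l)$, $l\in\Z^n$. These numbers thus have modulus at most $1$, and one of them is nonzero. By continuity of $\hat\phi$ and compactness of $[-\pi,\pi]^n$, there are $a_0>0$ and $R\ge1$ such that every $\theta$ is congruent modulo $2\pi\Z^n$ to some $\zeta$ with
\[
|\zeta|\le R,\qquad|\hat\phi(\zeta)|^2\ge a_0 .
\]

On each grid, let $e_\omega$ be the Fourier mode of frequency $\omega$ and unit norm. Then $Ge_\omega=g_0(\omega)e_{2\omega}$, so $G^je_\omega=H(\omega)e_{2^j\omega}$ with $H(\omega)=\prod_{0\le l<j}g_0(2^l\omega)$. The field $G^jx$ is stationary, so its covariance has the eigenbasis $e_\theta$, $\theta\in(2\pi2^j/L)\Z^n$. Fix such a $\theta$, choose $\zeta$ as above, and set $\omega=2^{-j}\zeta$. This is a frequency of the finest grid, since $2^j$ divides $L$. Reduction modulo $2\pi$ does not increase its norm, so $P(\omega)\ge R^{-\eta}\rho_j$. By \eqref{eq:twoscale}, we also have $|H(\omega)|\ge|H(\omega)\hat\phi(\omega)|=|\hat\phi(\zeta)|$. Finally, $\Cov(x)\ge P(\omega)\,e_\omega e_\omega^*$ gives
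\[
e_\theta^*\Cov(G^jx)\,e_\theta\ge P(\omega)\,|H(\omega)|^2\ge a_0R^{-\eta}\rho_j .
\]
This is the claim with $a=a_0R^{-\eta}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauss}}
\label{app:gauss}

\begin{proof}
In an orthonormal eigenbasis of $\Sigma$, both $p$ and $\tilde p_0$ are products of one-dimensional Gaussians, and the KL divergence is a sum over coordinates. We may thus assume that $p=\Nor(m,\lambda)$ with $K^{-1}\le\lambda\le K$. By \eqref{eq:pt}, $p_{k\delta}$ has mean $m_k=\rme^{-k\delta}m$ and variance $\lambda_k=1+\rme^{-2k\delta}(\lambda-1)$, which lies between $1$ and $\lambda$. The sampler reads
\[
y_{k-1}=A_k(y_k-m_k)+(1+\delta)m_k+\sqrt{2\delta}\,z_k,\qquad A_k=1+\delta-2\delta/\lambda_k .
\]

\emph{Error of one step.} Let $\beta_k=\E y_k-m_k$ and $\nu_k=\Var(y_k)-\lambda_k$. Using $m_{k-1}=\rme^\delta m_k$ and $\lambda_{k-1}-1=\rme^{2\delta}(\lambda_k-1)$, we get
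\begin{equation}\label{eq:rec}
\begin{aligned}
\beta_{k-1}&=A_k\beta_k-(\rme^\delta-1-\delta)\,m_k, &\qquad \beta_N&=-\rme^{-T}m,\\
\nu_{k-1}&=A_k^2\nu_k+r_k, & \nu_N&=\rme^{-2T}(1-\lambda),
\end{aligned}
\end{equation}
where
\[
r_k=A_k^2\lambda_k+2\delta-\lambda_{k-1}=\delta^2(\lambda_k-2)^2/\lambda_k-(\rme^{2\delta}-1-2\delta)(\lambda_k-1).
\]
Recall that $s^2/2\le\rme^s-1-s\le s^2$ on $[0,1]$. Both terms of $r_k$ are at most $4K\delta^2$ in modulus, so $|r_k|\le8K\delta^2$.

\emph{Damping.} We compare $A_k$ with $\alpha_k=\rme^{-\delta}\lambda_{k-1}/\lambda_k=\rme^\delta-2\sinh(\delta)/\lambda_k$, the corresponding factor in the exact reverse transition. Since $K\delta\le1/4$, we have $A_k\ge1/2$ and $0\le2(\sinh\delta-\delta)/\lambda_k\le K\delta^3\le\delta^2/2$. Hence
\[
\alpha_k-A_k=(\rme^\delta-1-\delta)-2(\sinh\delta-\delta)/\lambda_k\in[0,\delta^2],
\]
and so $(1-2\delta^2)\alpha_k\le A_k\le\alpha_k$. The product of the $\alpha_k$ telescopes. With $\Pi_k=A_1\cdots A_k$ and $\Pi_0=1$, we obtain
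\begin{equation}\label{eq:product}
(1-2k\delta^2)\,\rme^{-k\delta}\frac{\lambda}{\lambda_k}\ \le\ \Pi_k\ \le\ \rme^{-k\delta}\frac{\lambda}{\lambda_k}\ \le\ \sqrt{K\lambda}\;\rme^{-k\delta},
\end{equation}
where the last step uses $\lambda/\lambda_k\le\max(1,\lambda)\le\sqrt{K\lambda}$. We unroll \eqref{eq:rec} and use $\sum_{k\ge0}\rme^{-2k\delta}\le1/\delta$:
\begin{align}
|\beta_0+\rme^{-T}\Pi_N\,m|&\le\delta^2\sum_{k=1}^N\Pi_{k-1}|m_k|\le\sqrt{K\lambda}\,|m|\,\delta,\label{eq:mean}\\
|\nu_0|&\le K\rme^{-2T}\Pi_N^2+8K\delta^2\sum_{k=1}^N\Pi_{k-1}^2\le8K^2\lambda\,h\le\lambda/2.\label{eq:var}
\end{align}

\emph{Divergence.} The output has variance $v=\lambda+\nu_0\ge\lambda/2$, and
\[
\KL{p}{\tilde p_0}=\frac12\Big(\frac\lambda v-1+\log\frac v\lambda\Big)+\frac{\beta_0^2}{2v}.
\]
Since $\log s\le s-1$, the first term lies between $0$ and $\nu_0^2/(2\lambda v)\le64K^4h^2\le128K^4(\delta^2+\rme^{-4T})$. By \eqref{eq:product} and \eqref{eq:mean}, the second term is at most $Km^2(\delta+\rme^{-2T})^2\le2Km^2(\delta^2+\rme^{-4T})$. This proves \eqref{eq:gaussbound}.

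For the expansion, implied constants depend only on $K$. We have $N\delta^2=T\delta$, $T\rme^{-2T}\le1$ and $1/\lambda_N=1+O(\rme^{-2T})$, so \eqref{eq:product} gives $\rme^{-T}\Pi_N=\lambda\rme^{-2T}+O(h)$. Then \eqref{eq:mean} and \eqref{eq:var} give $\beta_0=-m(\lambda\rme^{-2T}+O(h))$ and $1/v=1/\lambda+O(h)$. As $\rme^{-2T}\le h^{1/2}$,
\[
\frac{\beta_0^2}{2v}=\tfrac12\,\rme^{-4T}\lambda m^2+O(m^2h^{3/2}).
\]
The first term of the divergence is $O(h^2)$, so \eqref{eq:gaussexp} follows.
\end{proof}

\paragraph{Centered targets}
The following consequence is not needed for Theorem~\ref{thm:main}. Let $\mu=0$ and $\Tr\Sigma=d$, so that we can take for $K$ the condition number $\kappa$ of $\Sigma$. Theorem~1 of \citet{guth2022} bounds the divergence by
\[
f\big(\rme^{-4T}|\Tr(\Sigma^2-\Sigma)|\big)+f\big(\delta\,|\Tr\chi(\Sigma)|\big)+o(h),\qquad
\chi(\lambda)=\frac{\lambda+2}{3\lambda}-\frac{\lambda\log\lambda}{2(\lambda-1)},
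\]
where $f(t)=t-\log(1+t)\in[0,t]$. This follows from \eqref{eq:gaussexp}, which shows that the whole divergence is $o(h)$. The two explicit terms are at most $d\kappa^2\rme^{-4T}$ and $d\kappa\delta$. For $\varepsilon\le1$, take $\delta=\varepsilon/(32\kappa^2)$ and $N=\lceil\log(1/\delta)/(2\delta)\rceil$, so that $\rme^{-4T}\le\delta^2$. Their sum is then at most $\varepsilon d$, and so is the divergence by \eqref{eq:gaussbound}. Finally $N\le1+\delta^{-3/2}=O(\kappa^3\varepsilon^{-2})$, which is the number of steps in that theorem.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
\emph{Conditioning.} Let $\sigma_j=\gamma_1\cdots\gamma_j$, so that $x_j=\sigma_j^{-1}G^jx$ and $\bar x_j=\sigma_j^{-1}\bar GG^{j-1}x$. The normalization says that $\sigma_j^2$ is the average eigenvalue of $\Cov(\bar GG^{j-1}x)$. Since $\bar G\bar G^\top=\Id$, Lemma~\ref{lem:cov} gives
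\[
a\rho_{j-1}\le\sigma_j^2\le b\rho_{j-1},\qquad\text{and hence}\qquad\Gamma_j\le\Cov(\bar x_j)\le(b/a)\Id .
\]
The conditional mean $\mu_j$ is linear in $x_j$. For each $v\in\R^{d_j}$, there is thus a deterministic $w$ with $\langle v,\mu_j\rangle=\langle w,x_j\rangle$. By Lemma~\ref{lem:cov} and the orthogonality of $(G,\bar G)$,
\[
v^\top\Gamma_jv=\Var\langle v,\bar x_j-\mu_j\rangle
=\sigma_j^{-2}\Var\langle\bar G^\top v-G^\top w,\,G^{j-1}x\rangle\ge\frac ab\,(\|v\|^2+\|w\|^2).
\]
So $\Gamma_j\ge(a/b)\Id$. At the coarsest scale, $\|G^J\|\le1$ and $2^J\xi\ge\xi_0$ give
\[
a\rho_J\Id\le\Cov(G^Jx)\le P(0)\Id\le(1+\xi_0^{-\eta})\rho_J\Id ,
\]
and $\rho_{J-1}\le\rho_J\le2^\eta\rho_{J-1}$. The eigenvalues of $\Cov(x_J)$ and of every $\Gamma_j$ therefore lie in $[K^{-1},K]$, with
\[
K=a^{-1}\max\{b,\ 2^\eta(1+\xi_0^{-\eta})\}.
\]

\emph{Sum over scales.} Let $\pi_J$ be the law of $x_J$. Let $\tilde\pi_J$ and $\tilde q_j(\cdot\,|\,x_j)$ be the output laws of \eqref{eq:euler} for the targets $\pi_J$ and $\bar p_j(\cdot\,|\,x_j)$. Each map $x_{j-1}\mapsto(x_j,\bar x_j)$ is a linear bijection, so the chain rule gives
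\[
\KL{p}{\tilde p_0}=\KL{\pi_J}{\tilde\pi_J}+\sum_{j=1}^J\E\big[\KL{\bar p_j(\cdot\,|\,x_j)}{\tilde q_j(\cdot\,|\,x_j)}\big].
\]
The expectations are taken under the true law $p$, for which $\E\|\mu_j\|^2\le\E\|\bar x_j\|^2=d_j$. Also $\dim x_J+\sum_jd_j=d$. We apply Theorem~\ref{thm:gauss} to each term and add the results. For $h\le1/(16K^2)$, we obtain
\[
\KL{p}{\tilde p_0}\le256K^4d\,(\delta^2+\rme^{-4T}),\qquad
|\KL{p}{\tilde p_0}-E_T|\le2C_K\,d\,h^{3/2},\qquad
E_T\le\tfrac12Kd\,\rme^{-4T}.
\]
This proves \eqref{eq:mainbound} and \eqref{eq:mainexp} with $C=\max(256K^4,2C_K)$.

\emph{Number of steps.} Take $\delta=\sqrt\varepsilon/(2C)$ and $N=\lceil\log(1/\delta)/(2\delta)\rceil$. Then $\rme^{-4T}\le\delta^2$, so $h\le2\delta\le1/C$. Both $\KL{p}{\tilde p_0}$ and $E_T$ are at most $2Cd\,\delta^2\le\varepsilon d$. Moreover $N\le C'\varepsilon^{-1/2}\log(2/\varepsilon)$, with $C'$ depending only on $C$. Since $\log(2/\varepsilon)\le1/\varepsilon$, this proves \eqref{eq:steps}.
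\end{proof}

\paragraph{Other normalizations and nonzero means}
The appendix of \citet{guth2022} scales each channel, and also $x_J$, to unit variance. We have seen that every coordinate of $\bar x_j$ and $x_J$ has variance in $[K^{-1},K]$. This rescaling therefore replaces $K$ by $K^2$ and leaves the rest of the proof unchanged.

If $x$ has a constant mean $m\ne0$, the $\bar x_j$ remain centered because $g_k(0)=0$ for $k\ge1$. Only the coarsest term changes. It has $\|\E x_J\|^2\le dm^2/\sigma_J^2\le dm^2/(a\rho_0)$. Theorem~\ref{thm:main} thus holds with $\tfrac12\rme^{-4T}(\E x_J)^\top\Cov(x_J)\,\E x_J$ added to $E_T$, and with constants which also depend on $m^2/\rho_0$ but not on $L$.

\paragraph{Joint conditioning is not necessary}
Take Haar wavelets with $n=1$, $\eta=2$, $c=1$, $L=2^J$ and $\xi=1/L$. Theorem~\ref{thm:main} applies with $\xi_0=1$. Let $\Sigma=\Cov(x)$, and let $\psi$ be the coarsest Haar vector, equal to $\pm L^{-1/2}$ on the two halves of the grid. Lemma~\ref{lem:cov} gives $\psi^\top\Sigma\psi\ge a\rho_{J-1}=aL^2/5$. Since $|\omega|\ge|\rme^{i\omega}-1|$,
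\[
\psi^\top\Sigma^{-1}\psi\ge\sum_u|\psi(u+1)-\psi(u)|^2\ge4/L .
\]
The product $(\psi^\top\Sigma\psi)(\psi^\top\Sigma^{-1}\psi)\ge4aL/5$ is a diagonal entry of the inverse of the joint covariance of all coefficients, normalized to unit variance. The condition number of this covariance thus grows at least linearly with $L$, while the number of steps in Theorem~\ref{thm:main} stays bounded.

\end{document}
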